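\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eto}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Short Coupling Proof of the Population Limit\\ of Gaussian Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of MacLaurin, Silverstein and Vilanova on the almost sure convergence of the empirical measure of spins and fields, in a network with independent Gaussian connections and a Lipschitz nonlinearity. The connectivity matrix is coupled to a fixed bounded operator on the $L^2$ space of one neuron. Convergence then follows from Gronwall's inequality and a covering estimate. Under the original assumptions we recover the whole theorem for connectivity-independent initial conditions, and for connectivity-dependent ones when the nonlinearity is bounded. In the remaining case an example shows that the original statement is false, and we prove it under the added condition that the second moments converge at time zero.
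\end{abstract}

\section{Introduction}

Consider $N$ neurons, indexed by $I_N=\{1,\dots,N\}$, whose spins $z^j$ and fields $G^j$ obey
\[
dz^j_t=\big(-z^j_t/\tau+G^j_t\big)dt+\sigma_t\,dW^j_t,\qquad
G^j_t=N^{-1/2}\sum_{k\in I_N}J^{jk}\lambda(z^k_t).
\]
Here the $J^{jk}$ are independent standard Gaussians, the $W^j$ are independent Brownian motions and $\lambda$ is Lipschitz. This is a basic model of a recurrent circuit \cite{HD}. Its population activity is recorded by the double empirical measure
\[
\hat\mu^N=N^{-1}\sum_{j\in I_N}\delta_{(z^j_{[0,T]},\,G^j_{[0,T]})}.
\]
Theorem 1 of MacLaurin, Silverstein and Vilanova \cite{MSV} states that $\hat\mu^N$ converges almost surely to the fixed point of an explicit map. It allows replicas, and initial conditions that depend on $J$. Our aim is a short proof of this theorem. One case needs a correction. If $\lambda$ is unbounded and the initial condition depends on $J$, a vanishing fraction of the neurons can carry a positive share of the second moment, and the statement can fail (Proposition \ref{prop:example}). In that case we prove it on the event that the initial second moments converge to those of the prescribed initial law.

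The limiting equations were predicted by Sompolinsky, Crisanti and Sommers \cite{SCS}. Ben Arous and Guionnet \cite{BG} introduced the large deviations approach to such limits, which was developed by Grunwald \cite{Gr} and by Cabana and Touboul \cite{CT}, among others. The argument of \cite{MSV} is of this kind. It uses a large deviation principle that is uniform in the initial data, Girsanov's theorem, continuous approximations of the Girsanov exponent, and an analysis of the rate function. Dembo and Subag \cite{DSu} treated disorder-dependent initial conditions for spherical models. More recently Arnese and Hu \cite{AH} obtained rates of convergence for confined spins, using filtering and Malliavin calculus. Touboul \cite{To} surveys the subject and proves universality results.

A second approach reveals the matrix through one matrix-vector product at a time, following Bolthausen \cite{Bo}. It applies to iterations in discrete time. To reach continuous time, as in \cite{CCM}, one also discretizes both the dynamics and the limiting equations, and then removes both discretizations. The work closest to ours is that of Reeves \cite{Re}. He couples a discrete iteration to its Gaussian comparison process by running Gram--Schmidt along the comparison process, and obtains bounds that depend on the number of steps and the condition number of the covariance. Lemma \ref{lem:coupling}(i) below is a version of his construction. That a Gaussian matrix acts in the limit as an isometry into a Gaussian space is familiar from the theory of wide networks \cite{Ya,CCFF,ChM}. The comparison with independent copies of the limit is the synchronous coupling of \cite{Sz}, and the conditioning on the initial fields is taken from \cite{MSV}.

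What we add is to run Gram--Schmidt along a fixed basis of the $L^2$ space of one neuron, chosen without reference to the dynamics. This has three consequences.
\begin{itemize}
\item The matrix has a limit $\cA$, which is a bounded operator on that space. Existence and uniqueness of the limiting law, and convergence of the fixed point iteration, reduce to Picard's theorem.
\item One coupling serves all times at once. The dynamics is never discretized, there is no induction over time steps, and no covariance between different times is inverted.
\item No large deviation principle, Girsanov transform or It\^o formula is used. In particular the noise may vanish, and $\lambda$ need not be differentiable.
\end{itemize}

\textit{Notation:} We give $\R^M$ the maximum norm, $\mathcal C=C([0,T],\R^M)$ the supremum norm, and a product of two spaces the sum of their norms. The Wasserstein distances of orders one and two are $d_1\le d_2$, and $\chi$ denotes an indicator. On $\R^N$ we use the inner product $N^{-1}u^\top v$ and its norm $\|u\|_N$. We write $A=N^{-1/2}J$, and $\|A\|$ for its operator norm. Constants $C$ do not depend on $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-cN}$, for some $c>0$ and all large $N$. We write $X_N\eto a$ if $|X_N-a|\le\epsilon$ w.o.p.\ for every $\epsilon>0$.

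\section{Outline of Model and Main Results}

There are $M$ replicas, which share the matrix $A$. For $p\in I_M$, the vector $z^p_t=(z^{p,j}_t)_{j\in I_N}$ solves
\begin{equation}\label{eq:model}
dz^p_t=\big(-z^p_t/\tau+G^p_t\big)dt+\sigma_t\,dW^p_t,\qquad G^p_t=A\lambda(z^p_t),
\end{equation}
so that $\hat\mu^N$ is a measure on $\mathcal C\times\mathcal C$. The function $\lambda$ is Lipschitz and acts coordinatewise, $\tau\neq0$, and $\sigma$ is continuous and deterministic. The Brownian motions $W^{p,j}$ are independent of each other and of $(J,z_0)$. Set
\[
r=1\ \text{ if $\lambda$ is bounded},\qquad r=2\ \text{ otherwise}.
\]
In both cases
\begin{equation}\label{eq:r}
|\lambda(a)-\lambda(b)|^2\le C|a-b|^r\qquad(a,b\in\R).
\end{equation}

\subsection{Assumptions on the Initial Conditions}

Neuron $j$ has an initial datum $x^j$, and $\hat\mu^N_0=N^{-1}\sum_j\delta_{x^j}$. In both cases below, $\kappa$ is a probability measure with finite second moments.

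\paragraph{Case 1: Connectivity-Dependent Initial Conditions.}
Here $x^j=(z^j_0,G^j_0)\in\R^{2M}$, and $\kappa$ is the law of a pair $(z_0,g_0)$ for which the matrix $\mathfrak V_0=(\E^\kappa[\lambda(z^p_0)\lambda(z^q_0)])_{p,q}$ is invertible. Let $\delta_N\to0$. Given $J$, the initial spins have the Lebesgue density
\[
\chi\{d(\hat\mu^N_0,\kappa)\le\delta_N\}/Z^N_J
\]
on $\R^{MN}$, where $Z^N_J$ is the normalizing constant. (They are arbitrary if $Z^N_J=0$.) In \cite{MSV}, $d=d_1$. We also allow $d=d_2$. We assume that for each $\epsilon>0$,
\begin{equation}\label{eq:Z}
Z^N_J>e^{-\epsilon N}\,\E[Z^N_J]\quad\text{w.o.p.}
\end{equation}
This forces $\E[Z^N_J]>0$ for large $N$. Also $\E[Z^N_J]<\infty$, since the constraint bounds $\sum_j|z^j_0|$.

\paragraph{Case 2: Connectivity-Independent Initial Conditions.}
Here $x^j=z^j_0\in\R^M$, where $z^1_0,z^2_0,\dots$ is an i.i.d.\ sequence with law $\kappa$, independent of $J$.

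\medskip
Nothing else is assumed about the joint law of the systems of different sizes.

\subsection{Main Result}

Let $\cU$ be the set of laws $\mu$ of pairs $(z,G)\in\mathcal C\times\mathcal C$ such that $\E^\mu|z_0|^2<\infty$ and $\E^\mu|z_t-z_s|^2\le C|t-s|^\alpha$ for some $C,\alpha>0$. For $\mu\in\cU$, let $K_{st}$ be the $M\times M$ matrix with entries $\E^\mu[\lambda(z^p_s)\lambda(z^q_t)]$. Take three independent objects: a datum $x\sim\kappa$, a Brownian motion $W$ in $\R^M$, and a centered Gaussian process $\Gamma$. The covariance of $\Gamma$ and the field $G$ are given by
\begin{align*}
\text{Case 1:}&\quad \E[\Gamma_s\Gamma_t^\top]=K_{st}-K_{s0}K_{00}^{-1}K_{0t}, && G_t=K_{t0}K_{00}^{-1}g_0+\Gamma_t,\\
\text{Case 2:}&\quad \E[\Gamma_s\Gamma_t^\top]=K_{st}, && G_t=\Gamma_t.
\end{align*}
Solve $dz_t=(-z_t/\tau+G_t)dt+\sigma_tdW_t$ from $z_0$, and let $\Phi(\mu)$ be the law of $(z,G)$. In Case 1 we use the pseudo-inverse if $K_{00}$ is singular. After one application of $\Phi$ we have $K_{00}=\mathfrak V_0$, which is invertible.

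\begin{theorem}\label{thm:main}
Assume Case 1 or Case 2.
\begin{enumerate}
\item[(i)] The map $\Phi:\cU\to\cU$ is well defined and has a unique fixed point $\xi$. For every $\mu\in\cU$, $d_2(\Phi^n(\mu),\xi)\to0$ as $n\to\infty$.
\item[(ii)] For every $\epsilon>0$ there is $\eta>0$ such that
\[
\limsup_{N\to\infty}N^{-1}\log\PP\big(d_r(\hat\mu^N_0,\kappa)\le\eta,\ d_r(\hat\mu^N,\xi)>\epsilon\big)<0.
\]
Almost surely, $d_r(\hat\mu^N,\xi)\to0$ if and only if $d_r(\hat\mu^N_0,\kappa)\to0$.
\item[(iii)] In particular $d_r(\hat\mu^N,\xi)\to0$ almost surely in Case 2, in Case 1 with $\lambda$ bounded, and in Case 1 with $d=d_2$. In Case 1 with $\lambda$ unbounded and $d=d_1$, it holds almost surely on the event
\begin{equation}\label{eq:moment}
N^{-1}\sum_{j\in I_N}|x^j|^2\longrightarrow\E^\kappa|x|^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:moment} is the only hypothesis added to those of \cite[Theorem 1]{MSV}. The class $\cU$ contains the class used there: summing the increment bound of \cite{MSV} over dyadic scales gives ours with $\alpha=1/4$. We have corrected two misprints. Equation (12) of \cite{MSV} should compare $N^{-1}\log Z^N_J$ with $N^{-1}\log\E[Z^N_J]$, as the proof there does, and it then implies \eqref{eq:Z}. Equation (16) there is meant to be the Gaussian conditional covariance, but shows only the subtracted term.
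\end{remark}

\subsection{An Example System for which the Moment Condition is Needed}

\begin{proposition}\label{prop:example}
Let $M=1$, $\tau=1$, $\sigma\equiv100$, $T=10^{-3}$ and $\lambda(z)=z+\sin z$. Consider Case 1 with $d=d_1$ and $\kappa=\frac12e^{-|z|}dz\otimes\mathcal N(0,a^2)$. For large enough $a$ there is a sequence $\delta_N\downarrow0$ such that
\[
N^{-1}\log Z^N_J\eto\log(2e),\qquad N^{-1}\log\E[Z^N_J]\to\log(2e),
\]
but $\hat\mu^N$ does not converge weakly to $\xi$, even in probability.
\end{proposition}

This system meets all the assumptions of \cite{MSV}, so \eqref{eq:moment} cannot be omitted. The proposition is proved in the Appendix and is not used elsewhere.

\section{Proof Outline}

We (i) build the limiting process from an operator $\cA$, (ii) take $N$ independent copies of it and build from them a Gaussian matrix for which they almost solve \eqref{eq:model}, and (iii) apply Gronwall's inequality. A covering estimate then upgrades the convergence of the fields from $L^2[0,T]$ to the supremum norm.

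Besides the inequalities of Hoeffding and Chernoff, we use three standard facts.
\begin{enumerate}
\item[(F1)] For $J$ with independent standard Gaussian entries, the event $\cE=\{\|A\|\le3\}$ has probability at least $1-e^{-N/2}$ \cite[Theorem II.13]{DSz}.
\item[(F2)] A centered Gaussian process with $\E|D_t-D_s|^2\le a|t-s|^\alpha$ on $[0,T]$ has a continuous version. For $\beta<\alpha/2$, its $\beta$-H\"older seminorm $H$ satisfies $\E H^2\le Ca$, with $C$ independent of the process, and $\E e^{\theta H^2}<\infty$ for some $\theta>0$. These are the theorems of Kolmogorov \cite[Theorem I.2.1]{RY} and Fernique \cite[Theorem 2.8.5]{Bog}.
\item[(F3)] On a separable Banach space, convergence in $d_r$ is equivalent to weak convergence together with convergence of the $r$-th moment of the norm. It implies convergence of the integrals of continuous functions bounded by $C(1+\|\cdot\|^r)$ \cite[Definition 6.8, Theorem 6.9]{Vi}.
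\end{enumerate}
We write the equation of a spin with field $G$ as $z=y+SG$, where
\[
y_t=e^{-t/\tau}z_0+B_t,\qquad B_t=\int_0^te^{-(t-s)/\tau}\sigma_s\,dW_s,\qquad (SG)_t=\int_0^te^{-(t-s)/\tau}G_s\,ds.
\]

\subsection{The Limiting System}

Let $\Omega$ be the product probability space with coordinates $x\sim\kappa$ and $\omega=(W,\gamma_1,\gamma_2,\dots)$, where $W$ is a Brownian motion in $\R^M$ and the $\gamma_i$ are independent standard Gaussians. Put $\cH=L^2(\Omega)$. In Case 1, let $\mathcal L\subset\cH$ be the span of the linearly independent functions $\ell^p=\lambda(z^p_0)$, $p\in I_M$. In Case 2, let $\mathcal L=\{0\}$, \emph{and omit every term involving $\ell$ or $g_0$ from now on}.

We choose an orthonormal basis $e_1,e_2,\dots$ of $\mathcal L^\perp$ such that
\begin{equation}\label{eq:tri}
e_i\text{ depends only on }x,W,\gamma_1,\dots,\gamma_{i-1}.
\end{equation}
To do so, take a dense sequence $(f_i)$ in $\cH$ of bounded functions that are continuous in $x$ and involve finitely many of the $\gamma_k$. After inserting zeros, $f_i$ satisfies \eqref{eq:tri}. If $f_i$ lies in the span of $\mathcal L,e_1,\dots,e_{i-1}$, replace it by a bounded function of $W$ that does not. Orthonormalize it against this span to obtain $e_i$. Each $e_i$ is thus defined pointwise, as a linear combination of the $\ell^p$ and of bounded functions continuous in $x$.

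Define a linear operator $\cA:\cH\to\cH$ by
\begin{equation}\label{eq:op}
\cA\ell^p=g_0^p,\qquad \cA e_i=\gamma_i.
\end{equation}
It is an isometry on $\mathcal L^\perp$, which has finite codimension, so it is bounded. The limiting system is \eqref{eq:model} with $\cA$ in place of $A$.

\begin{lemma}\label{lem:limit}
There are continuous processes $\bar z,\bar G$ on $\Omega$ with
\[
\bar z=y+S\bar G,\qquad \bar G_t=\cA\lambda(\bar z_t).
\]
The pair $(\bar z,\bar G)$ is the sum of a linear function of $x$ and a continuous Gaussian process that depends only on $\omega$. Theorem \ref{thm:main}(i) holds, with $\xi$ the law of this pair.
\end{lemma}

\subsection{The Uncoupled System}\label{sec:uncoupled}

In Lemmas \ref{lem:lln}--\ref{lem:reg}, $N$ tends to infinity along an arbitrary sequence, and for each $N$ the data $\mathbf x=(x^1,\dots,x^N)$ are \emph{deterministic}, with
\begin{equation}\label{eq:data}
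d_r(\hat\mu^N_0,\kappa)\to0.
\end{equation}
Let $\omega^1,\dots,\omega^N$ be independent copies of $\omega$. For a function $f$ on $\Omega$, write
\[
[f]=\big(f(x^j,\omega^j)\big)_{j\in I_N}\in\R^N.
\]
The uncoupled system consists of the independent pairs $(\bar z^j,\bar G^j)=(\bar z,\bar G)(x^j,\omega^j)$. Let $\bar\mu^N$ be their empirical measure.

Call $f$ \emph{tame} if it is continuous in $x$ and $|f|\le C|x|^r+Y(\omega)$, where $Y\ge0$ and $\E e^{\theta Y}<\infty$ for some $\theta>0$. By \eqref{eq:r}, the product of any two of the functions $\ell^p,e_i$ is tame. By Lemma \ref{lem:limit} and Fernique's theorem, so are $\|(\bar z,\bar G)\|^r$ and $\sup_t|\lambda(\bar z_t)|^2$.

\begin{lemma}\label{lem:lln}
If $f$ is tame, then $N^{-1}\sum_jf(x^j,\omega^j)\eto\E f$. Moreover $d_r(\bar\mu^N,\xi)\eto0$.
\end{lemma}

The Gram matrix of the deterministic vectors $[\ell^p]$ is close to $\mathfrak V_0$ when $d_r(\hat\mu^N_0,\kappa)$ is small, and they are then linearly independent. Let $\Pi$ be the orthogonal projection onto their orthogonal complement, and let $N'$ be its rank. In Case 2, $\Pi$ is the identity. Let $\PP_{\mathbf x}$ be the law of the system \eqref{eq:model}, started from the given spins, when $A$ is independent of the Brownian motions and
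\[
A[\ell^p]=[g^p_0],\qquad A\Pi\ \text{has the law of}\ N^{-1/2}J\Pi.
\]
Since $J\Pi$ and $J(1-\Pi)$ are independent, in Case 1 this is the Gaussian matrix conditioned on the initial fields.

We now build such a matrix from the $\omega^j$. Apply Gram--Schmidt to $\Pi[e_1],\dots,\Pi[e_{N'}]$ to obtain an orthonormal basis $q_1,\dots,q_{N'}$ of the range of $\Pi$. If a step produces zero, use instead the first column of $\Pi$ that does not. In imitation of \eqref{eq:op}, define $A$ by
\begin{equation}\label{eq:A}
A[\ell^p]=[g_0^p],\qquad Aq_i=[\gamma_i]\quad(i\le N').
\end{equation}

\begin{lemma}\label{lem:coupling}
(i) With the matrix \eqref{eq:A} and the Brownian motions $W^j$ contained in the $\omega^j$, the system \eqref{eq:model} has law $\PP_{\mathbf x}$.

(ii) For each $p\in I_M$, the defect $R^p_t=A[\lambda(\bar z^p_t)]-[\bar G^p_t]$ satisfies $\chi_{\cE}\int_0^T\|R^p_t\|_N^2\,dt\eto0$.
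\end{lemma}

\subsection{Regularity of the Fields}

Let $\mathcal D_n$ be the partition of $[0,T]$ into $2^n$ equal intervals, and let $\Delta_Iu$ be the increment of a path $u$ over an interval $I$. For a path in $\R^N$ define the seminorm
\[
|u|_{(n)}=\Big(N^{-1}\sum_{j\in I_N}\max_{I\in\mathcal D_n}|\Delta_Iu^j|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:reg}
There is a constant $C$ such that, w.o.p.\ under $\PP_{\mathbf x}$, we have $\chi_\cE|G^p|_{(n)}\le C2^{-n/10}$ for all $n\ge0$ and $p\in I_M$ simultaneously.
\end{lemma}

\subsection{The Coupled System}

The preceding lemmas give an estimate that is uniform in the initial data.

\begin{proposition}\label{prop:uniform}
For every $\epsilon>0$ there is $\eta>0$ such that, whenever $N\ge1/\eta$ and $d_r(\hat\mu^N_0,\kappa)\le\eta$,
\[
\PP_{\mathbf x}\big(\cE,\ d_r(\hat\mu^N,\xi)>\epsilon\big)\le e^{-\eta N}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
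Part (i) is contained in Lemma \ref{lem:limit}. For (ii), take $\eta$ from Proposition \ref{prop:uniform} and let
\[
\mathcal B=\cE\cap\{d_r(\hat\mu^N_0,\kappa)\le\eta,\ d_r(\hat\mu^N,\xi)>\epsilon\}.
\]
In Case 2, conditioning on $\mathbf x$ gives $\PP(\mathcal B)\le e^{-\eta N}$. In Case 1, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\PP\big(\mathcal B,\ Z^N_J>e^{-\eta N/2}\E Z^N_J\big)\le\frac{e^{\eta N/2}}{\E Z^N_J}\int_{\R^{MN}}\E\big[\chi\{d(\hat\mu^N_0,\kappa)\le\delta_N\}\,\chi_{\mathcal B}\big]\,dz_0.
\end{equation}
In the integrand $z_0$ is fixed, and the expectation is over $J$ and the Brownian motions. Conditionally on $G_0$, the first indicator is constant and the system has law $\PP_{\mathbf x}$. So the integrand is at most $e^{-\eta N}\E[\chi\{d(\hat\mu^N_0,\kappa)\le\delta_N\}]$, whose integral is $e^{-\eta N}\E Z^N_J$. Thus \eqref{eq:fubini} is at most $e^{-\eta N/2}$.

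Together with \eqref{eq:Z} and (F1), this proves the bound in (ii). The Borel--Cantelli lemma gives the ``if'' statement. The ``only if'' statement holds because the map from a path to its initial datum is $1$-Lipschitz and sends $\xi$ to $\kappa$. For (iii), the convergence $d_r(\hat\mu^N_0,\kappa)\to0$ follows from (F3) and the strong law of large numbers in Case 2. In Case 1 it follows from $d(\hat\mu^N_0,\kappa)\le\delta_N$, which holds almost surely for all large $N$, combined with \eqref{eq:moment} and (F3) when $r=2$ and $d=d_1$.
\end{proof}

\section{Proofs}

Section \ref{sec:p1} treats the limiting system and Section \ref{sec:p2} the uncoupled system. Section \ref{sec:p3} contains the covering estimate, and Section \ref{sec:p4} compares the coupled and uncoupled systems.

\subsection{The Fixed Point}\label{sec:p1}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $\mu\in\cU$. The covariance prescribed for $\Gamma$ is the Gram kernel in $L^2(\mu)$ of the functions $\lambda(z^p_t)$, after removing, in Case 1, their projections onto the span of the $\lambda(z^q_0)$. Hence it is positive semidefinite, and $\E|\Gamma_t-\Gamma_s|^2\le C|t-s|^\alpha$. By (F2), $\Gamma$ has a continuous version. Since $t\mapsto K_{t0}$ is continuous, so does $G$. The process $z=y+SG$ satisfies $\E|z_t-z_s|^2\le C|t-s|$, so $\Phi(\mu)\in\cU$.

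Let $\mathcal Z$ be the set of continuous paths $z:[0,T]\to\cH^M$ that start at the coordinate $z_0$, and define
\[
\Psi(z)=y+S\cA\lambda(z).
\]
The map $f\mapsto\cA\lambda(f)$ is Lipschitz on $\cH^M$. So for large $k$, $\Psi$ is a contraction of $\mathcal Z$ in the norm $\sup_te^{-kt}\|z_t\|_{\cH^M}$. Let $\bar z$ be its fixed point. Note that $\E|\Psi(z)_t-\Psi(z)_s|^2\le C|t-s|$, uniformly on bounded subsets of $\mathcal Z$.

For $z\in\mathcal Z$, put $b(t)=\E[\lambda(z_t)\ell^\top]\mathfrak V_0^{-1}$ and $c_i(t)=\E[\lambda(z_t)e_i]$. Expanding in $\mathcal L\oplus\mathcal L^\perp$ gives
\begin{equation}\label{eq:expand}
\lambda(z_t)=b(t)\ell+\sum_{i\ge1}c_i(t)e_i,\qquad
\cA\lambda(z_t)=b(t)g_0+\sum_{i\ge1}c_i(t)\gamma_i.
\end{equation}
The last series is a centered Gaussian process, independent of $(x,W)$. By Parseval's identity its covariance is the one prescribed for $\Gamma$, with $K$ computed from $z$. Taking continuous versions by (F2), we conclude that
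\begin{equation}\label{eq:PhiPsi}
\text{if $z$ has the law of the spin under $\mu\in\cU$, then $(\Psi(z),\cA\lambda(z))$ has law $\Phi(\mu)$.}
\end{equation}
By \eqref{eq:expand} and (F2), $\bar G=\cA\lambda(\bar z)$ and $\bar z=y+S\bar G$ have continuous versions of the stated form. Their law $\xi$ lies in $\cU$, and $\Phi(\xi)=\xi$ by \eqref{eq:PhiPsi}.

Now take any $\mu\in\cU$. Every law on $\mathcal C$ is the law of a measurable function of $\gamma_1$, so the construction of $\Phi(\mu)$ can be carried out on $\Omega$. Let $z^{(1)}\in\mathcal Z$ be the resulting spin, and put $z^{(n+1)}=\Psi(z^{(n)})$. Then $(z^{(n+1)},\cA\lambda(z^{(n)}))$ has law $\Phi^{n+1}(\mu)$, and $\epsilon_n=\sup_t\|z^{(n)}_t-\bar z_t\|_{\cH^M}\to0$. By \eqref{eq:expand},
\[
\cA\lambda(z^{(n)}_t)-\bar G_t=b_n(t)g_0+D_t,
\]
where the entries of the matrix $b_n(t)$ are bounded by $C\epsilon_n$, and $D$ is centered Gaussian with $D_0=0$ and
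\[
\E|D_t-D_s|^2\le C\min\{\epsilon_n^2,|t-s|\}\le C\epsilon_n|t-s|^{1/2}.
\]
By (F2), $\E\sup_t|D_t|^2\le C\epsilon_n$. Since $S$ is bounded on $\mathcal C$, it follows that $d_2(\Phi^{n+1}(\mu),\xi)^2\le C\epsilon_n\to0$. In particular $\xi$ is the only fixed point.
\end{proof}

\subsection{The Uncoupled System}\label{sec:p2}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
If $f$ is bounded, then $x\mapsto\E f(x,\omega)$ is bounded and continuous. So the mean of the average tends to $\E f$ by \eqref{eq:data}, and Hoeffding's inequality applies. In general, truncating $f$ at $\pm2L$ changes it by at most
\[
(C|x|^r-L)_++(Y-L)_+.
\]
The average over $j$ of the first term tends to its $\kappa$-mean by (F3). The average of the second tends to its mean, in the sense of $\eto$, by Chernoff's inequality. Both means vanish as $L\to\infty$, which proves the first claim.

Choose bounded continuous functions $\phi_1,\phi_2,\dots$ that determine weak convergence on $\mathcal C\times\mathcal C$, and let $\phi_0=\|\cdot\|^r$. By (F3), for each $\epsilon>0$ there is $k$ such that $\max_{i\le k}|\E^\mu\phi_i-\E^\xi\phi_i|\le1/k$ implies $d_r(\mu,\xi)\le\epsilon$. Apply the first claim to the tame functions $\phi_i(\bar z,\bar G)$, $0\le i\le k$.
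\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
(i) We have $\Pi=N^{-1}\sum_iq_iq_i^\top$ and $A\Pi=N^{-1}\sum_i[\gamma_i]q_i^\top$. Fix an $N\times N$ matrix $\Theta$ and put $\theta_i=N^{-1}\Theta q_i$. Then
\[
\sum_i\theta_i^\top[\gamma_i]=\tr(\Theta^\top A\Pi),\qquad
\sum_i\theta_i^\top\theta_i=N^{-1}\tr(\Theta\Pi\Theta^\top),
\]
and the second sum is deterministic. By \eqref{eq:tri}, $\theta_i$ is a function of $\mathbf W=(W^j)_j$ and $[\gamma_1],\dots,[\gamma_{i-1}]$. The vector $[\gamma_i]$ is standard Gaussian and independent of these. Integrating out $[\gamma_{N'}],\dots,[\gamma_1]$ in turn shows that $\exp\sum_i(\theta_i^\top[\gamma_i]-\frac12\theta_i^\top\theta_i)$ has mean one given $\mathbf W$. That is,
\[
\E\big[\exp\tr(\Theta^\top A\Pi)\,\big|\,\mathbf W\big]=\exp\big(\tr(\Theta\Pi\Theta^\top)/(2N)\big).
\]
This is the Laplace transform of $N^{-1/2}J\Pi$, and it does not depend on $\mathbf W$. As $A(1-\Pi)$ is deterministic, (i) follows.

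(ii) Fix $m$. By Lemma \ref{lem:lln}, the Gram matrix of $[\ell^1],\dots,[\ell^M],[e_1],\dots,[e_m]$ tends to $\operatorname{diag}(\mathfrak V_0,\mathrm{Id})$ in the sense of $\eto$. Near this invertible matrix the Gram--Schmidt coefficients are continuous functions of the Gram matrix, and at this matrix the procedure leaves each $[e_i]$ unchanged. Hence
\begin{equation}\label{eq:GS}
\|[e_i]-q_i\|_N\eto0\qquad(i\le m).
\end{equation}
Fix a replica and drop its index. Let $f_t$ and $h_t$ be the remainders in the two expansions \eqref{eq:expand} for $z=\bar z$, after the terms with $i\le m$. They are defined pointwise on $\Omega$ by subtraction. By \eqref{eq:A},
\[
R_t=\sum_{i\le m}c_i(t)A([e_i]-q_i)+A[f_t]-[h_t].
\]
The function $\int_0^Tf_t^2\,dt$ is tame. So is $\int_0^Th_t^2\,dt$, because $h$ is a continuous Gaussian process that does not depend on $x$. Both have mean $\epsilon_m=\int_0^T\sum_{i>m}c_i(t)^2dt$. So \eqref{eq:GS} and Lemma \ref{lem:lln} show that, w.o.p.,
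\[
\chi_\cE\Big(\int_0^T\|R_t\|_N^2\,dt\Big)^{1/2}\le4\sqrt{\epsilon_m}+1/m.
\]
The right side tends to zero as $m\to\infty$, by dominated convergence.
\end{proof}

\subsection{Regularity Estimates}\label{sec:p3}

The spins differ from $y$, which is independent of $A$, by a Lipschitz path. There are few enough such paths for a union bound.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Fix a replica and drop its index. Let $H^j$ be the $\frac9{20}$-H\"older seminorm of $B^j$. By (F2) and Lemma \ref{lem:lln}, $N^{-1}\sum_j(H^j)^2\le C$ w.o.p. We condition on Brownian paths with this property. This fixes $y=(y^j)_j$ and does not change the law of $A$. Also $N^{-1}\sum_j|z^j_0|^r\le C$ by \eqref{eq:data}, so \eqref{eq:r} gives $\sup_t\|\lambda(y_t)\|_N\le C$.

The path $v=z-y$ solves $\dot v=-v/\tau+A\lambda(y+v)$ with $v_0=0$. By Gronwall's inequality there is a constant $L$ such that, on $\cE$, $v$ belongs to
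\[
\cV=\{w:[0,T]\to\R^N\ :\ w_0=0,\ \|w_t-w_s\|_N\le L|t-s|\text{ for all }s,t\}.
\]
Fix $n$, and put $h=2^{-n}$ and $\rho=h^{7/10}$. Constants below do not depend on $n$. Use \eqref{eq:r} for the increment of $e^{-t/\tau}z_0$, and the Lipschitz property of $\lambda$ for those of $B$ and $w$. This gives, for all $w\in\cV$ and $I\in\mathcal D_n$,
\begin{equation}\label{eq:incr}
\|\Delta_I\lambda(y+w)\|_N^2\le C(h^r+h^{9/10}+h^2)\le C'h^{9/10}=:s_n^2.
\end{equation}

We cover $\cV$ by the classical method of \cite{KT}. Take a maximal $\rho$-separated subset of $(\R^N,\|\cdot\|_N)$ that contains $0$, and round $w_0,w_\rho,w_{2\rho},\dots$ to nearest points of it. Consecutive rounded values are within $(L+2)\rho$ of each other. By comparison of volumes, each has at most $(2L+5)^N$ possible successors. Keep one path of $\cV$ for each sequence that occurs. This gives a set $\cV_n$ of at most $e^{CN/\rho}$ paths, such that every path of $\cV$ is within $(2L+2)\rho$ of one of them in the norm $\sup_t\|\cdot\|_N$.

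Fix $w\in\cV_n$. The rows of $A\Pi$ are independent, and by \eqref{eq:incr} each coordinate of $A\Pi\Delta_I\lambda(y+w)$ is centered Gaussian with variance at most $s_n^2$. Bounding a maximum of exponentials by their sum, we get
\[
\E\exp\Big(\frac{N}{4s_n^2}\,|A\Pi\lambda(y+w)|_{(n)}^2\Big)\le(2^n\sqrt2)^N\le e^{CN/\rho}.
\]
By Markov's inequality and a union bound, outside an event of probability at most $e^{-N/\rho}$,
\begin{equation}\label{eq:net}
\max_{w\in\cV_n}|A\Pi\lambda(y+w)|_{(n)}^2\le Cs_n^2/\rho\le Ch^{1/5}.
\end{equation}
These exceptional probabilities sum over $n$ to at most $Ce^{-N}$.

Suppose that $\cE$ and \eqref{eq:net} hold, and choose $w\in\cV_n$ within $(2L+2)\rho$ of $v$. Write
\[
G=A\Pi\lambda(y+w)+A(1-\Pi)\lambda(y+w)+A\big(\lambda(y+v)-\lambda(y+w)\big).
\]
The first term has seminorm at most $Ch^{1/10}$. The projection $1-\Pi$ is a sum of at most $M$ orthogonal projections of rank one, so by \eqref{eq:incr} the second term has seminorm at most $3Ms_n$. For the third, bound the maximum over $\mathcal D_n$ by the sum. Its seminorm is then at most $C2^{n/2}\rho=Ch^{1/5}$.
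\end{proof}

\subsection{Coupled System}\label{sec:p4}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
If the proposition fails for some $\epsilon$, then taking $\eta=1/k$ gives sizes $N_k\to\infty$ and data satisfying \eqref{eq:data} for which the probability exceeds $e^{-N_k/k}$. It therefore suffices to prove $\chi_\cE\,d_r(\hat\mu^N,\xi)\eto0$ in the setting of Section \ref{sec:uncoupled}. By Lemma \ref{lem:coupling}(i) we may use the matrix \eqref{eq:A}. Fix a replica and drop its index. The two systems have the same initial spins and the same noise, so
\[
z-[\bar z]=S(G-[\bar G]),\qquad G_t-[\bar G_t]=A\big(\lambda(z_t)-\lambda([\bar z_t])\big)+R_t.
\]
On $\cE$, the function $u(t)=\int_0^t\|G_s-[\bar G_s]\|_N^2\,ds$ thus satisfies $u'(t)\le Cu(t)+2\|R_t\|_N^2$. Gronwall's inequality and Lemma \ref{lem:coupling}(ii) give $\chi_\cE u(T)\eto0$.

For a continuous real function $\phi$, let $\osc_m\phi$ be its largest oscillation on an interval of $\mathcal D_m$. Then
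\[
\|\phi\|\le\osc_m\phi+\Big(\frac{2^m}{T}\int_0^T\phi_t^2\,dt\Big)^{1/2},\qquad
\osc_m\phi\le2\sum_{n>m}\max_{I\in\mathcal D_n}|\Delta_I\phi|.
\]
The second bound follows from the binary expansion of a point in an interval of $\mathcal D_m$. By Minkowski's inequality and Lemma \ref{lem:reg}, w.o.p.,
\[
\chi_\cE\Big(\frac1N\sum_j\|G^j-\bar G^j\|^r\Big)^{1/r}
\le C2^{-m/10}+\Big(\frac1N\sum_j(\osc_m\bar G^j)^r\Big)^{1/r}+\chi_\cE\Big(\frac{2^mu(T)}T\Big)^{1/2}.
\]
For fixed $m$, Lemma \ref{lem:lln} shows that the right side tends, in the sense of $\eto$, to $C2^{-m/10}+(\E(\osc_m\bar G)^r)^{1/r}$. This vanishes as $m\to\infty$, by dominated convergence. Hence the left side $\eto0$. Since $\|z^j-\bar z^j\|\le C\|G^j-\bar G^j\|$, summing over the replicas gives $\chi_\cE\,d_r(\hat\mu^N,\bar\mu^N)\eto0$. Finally $d_r(\bar\mu^N,\xi)\eto0$ by Lemma \ref{lem:lln}.
\end{proof}

\appendix
\section{Verifying the Example}

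\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $\nu=\frac12e^{-|z|}dz$. Its characteristic function is $(1+u^2)^{-1}$, which gives $\int\lambda^2d\nu=3.4$ and $\int z\lambda(z)\,d\nu=2.5$. Let $\mathcal Y_J\subset\R^N$ be the set of initial spins with $d_1(\hat\mu^N_0,\kappa)\le\delta_N$, so that $Z^N_J$ is its volume.

\emph{The normalizing constant.} The set $\mathcal Y_J$ lies in the ball $\{\sum_j|z^j|\le N(1+\delta_N)\}$, whose volume is at most $(2e(1+\delta_N))^N$. For a lower bound, draw $N$ independent samples from $\nu$, independently of $J$. Multiply the first $\lceil\sqrt N\rceil$ of them by $bN^{1/4}$, where $2b^2=a^2-3.4$, and call the resulting vector $\zeta$. Then $\|\lambda(\zeta)\|_N\to a$ in $L^1$, while the rescaled coordinates contribute only $O(N^{-1/4})$ to the mean of $N^{-1}\sum_j|\zeta^j|$. Given $\zeta$, the coordinates of $A\lambda(\zeta)$ are i.i.d.\ $\mathcal N(0,\|\lambda(\zeta)\|_N^2)$. Therefore
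\[
F(J)=\E_\zeta\,d_1\Big(N^{-1}\sum_j\delta_{(\zeta^j,(A\lambda(\zeta))^j)},\ \kappa\Big)
\]
satisfies $\E F\to0$. The variables $\lambda(\zeta^k)$ are independent and centered, with variances at most $C\sqrt N$. So
\[
|F(J)-F(\tilde J)|^2\le\E_\zeta\|(A-\tilde A)\lambda(\zeta)\|_N^2\le CN^{-3/2}\sum_{j,k}(J^{jk}-\tilde J^{jk})^2.
\]
An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ \cite[Theorem 5.6]{BLM}. Hence $F\le\E F+N^{-1/4}$ w.o.p.

Choose $\delta_N\downarrow0$ with $\delta_1=1$ and $\delta_N\ge2(\E F+N^{-1/4})$ for large $N$. By Markov's inequality, $\PP_\zeta(\zeta\in\mathcal Y_J)\ge1/2$ w.o.p. Fix $\epsilon>0$. For large $N$ the density of $\zeta$ is at most $2^{-N}\exp(-\sum_{j>\lceil\sqrt N\rceil}|\zeta^j|)$, and this is at most $(2e)^{-N}e^{\epsilon N}$ on a set of $\PP_\zeta$-probability at least $3/4$. Thus
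\begin{equation}\label{eq:Zlow}
Z^N_J\ge\tfrac14(2e)^Ne^{-\epsilon N}\quad\text{w.o.p.}
\end{equation}
Together with the upper bound, this proves both limits.

\emph{The fields of the network move slowly.} For large $N$, every $z_0\in\mathcal Y_J$ has $\sum_j|G^j_0|\le aN$. For fixed $z_0$ with $\|\lambda(z_0)\|_N\ge3a$, bounding the density of $G_0$ by its maximum shows that this inequality has probability at most $(2ea)^N(3a\sqrt{2\pi})^{-N}\le(3/4)^N$. So the expected volume of $\{z_0\in\mathcal Y_J:\|\lambda(z_0)\|_N\ge3a\}$ is at most $(3/4)^N(2e(1+\delta_N))^N$. By \eqref{eq:Zlow}, the initial spins satisfy $\|z_0\|_N\le3a+1$ w.o.p.

On $\cE$, the drift in \eqref{eq:model} has norm at most $4\|z_t\|_N+3$. Also $\sup_t\|W_t\|_N\le1$ with probability tending to one. By Gronwall's inequality, with probability tending to one,
\[
\|G_T-G_0\|_N\le3\big(\|z_T-z_0\|_N+2\big)\le36Te^{4T}a+C,
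\]
where $C$ does not depend on $a$. For large $a$ this is at most $a/5$. So with probability tending to one, $\hat\mu^N$ lies in the weakly closed set $\{\mu:\E^\mu(G_T-G_0)^2\le a^2/25\}$.

\emph{The measure $\xi$ is outside this set.} Since $\kappa$ is a product measure, under $\xi$ the process $G$ is centered Gaussian and independent of $(z_0,W)$. Given $z_0$, the variable $z_T$ is therefore Gaussian, with mean $e^{-T}z_0$ and variance at least $10^4(1-e^{-2T})/2\ge9$. Hence $|\E[\sin z_T\mid z_0]|\le e^{-9/2}$, and
\[
K_{T0}\le2.5+\sqrt{3.4}\,e^{-9/2}<2.55=\tfrac34K_{00}.
\]
Since $\E[G_T\mid G_0]=K_{T0}K_{00}^{-1}G_0$, we obtain $\E^\xi(G_T-G_0)^2\ge a^2/16$.
\end{proof}

\end{document}
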